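\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\ldim}{Ldim}
\DeclareMathOperator{\cdim}{Cdim}
\DeclareMathOperator{\VCdim}{VCdim}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title{List-Replicability under Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blondal, Gao, Hatami, and Hatami (2025) showed that every class of finite Littlestone dimension has stable and list-replicable agnostic learners, with parameters that depend on the excess error. Their stable hypothesis is determined by the clean part of the distribution, whereas their list may change with the noise. We ask whether the list can also be made independent of the noise. That is, we want one bounded list to contain the learner's output however a $\gamma$ fraction of the distribution is contaminated.

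We determine the exact price of this guarantee. For every class $\cH$ of finite Littlestone dimension and every $\gamma$, the optimal excess error is
\[
\min\{\cdim(\cH)\cdot\gamma,\ 1/2\},
\]
where $\cdim(\cH)$ is an integer, the \emph{consensus dimension}, defined by a number-on-the-forehead game. The corresponding price for stability is at most $\gamma$, so the equivalence of stability and list-replicability fails under contamination.

The consensus dimension vanishes only for finite classes and never exceeds the Littlestone dimension. It is at most one at VC dimension one, but at VC dimension two it can be arbitrarily large and equal to the Littlestone dimension.
\end{abstract}

\section{Introduction}

We work in the PAC model of binary classification~\cite{SSBD14}. A \emph{hypothesis class} is a nonempty set $\cH\subseteq\{0,1\}^X$, and a \emph{learning rule} $\cA$ is a possibly randomized map from samples to hypotheses in $\{0,1\}^X$. For a distribution $\cD$ on $X\times\{0,1\}$, write
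\[
\cL_\cD(h)\coloneqq\Pr_{(x,y)\sim\cD}[h(x)\ne y]
\qquad\text{and}\qquad
\cL_\cD(\cH)\coloneqq\inf_{h\in\cH}\cL_\cD(h).
\]
The \emph{excess error} of $h$ is $\cL_\cD(h)-\cL_\cD(\cH)$, and $\cD$ is \emph{realizable} if $\cL_\cD(\cH)=0$. We denote the marginal of $\cD$ on $X$ by $\cD_X$, and the empirical loss on a sample $S$ by $\cL_S$. The domain $X$ is an arbitrary nonempty set. To avoid questions of measurability, all distributions are countably supported.

\paragraph{Stability and list-replicability.}
A learner is \emph{globally stable}~\cite{BLM20} if, for each distribution, it outputs one particular accurate hypothesis with probability at least $\rho$. It is \emph{list-replicable}~\cite{CMY23,DPVV23} if, for each distribution, its output lies in a list of $L$ accurate hypotheses with probability as close to one as desired. Chase, Moran, and Yehudayoff~\cite{CMY23} proved that the two requirements are equivalent.

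In the agnostic setting, $\rho$ and $L$ can be independent of the excess error only when $\cH$ is finite~\cite{CCMY24}. Blondal, Gao, Hatami, and Hatami~\cite{BGHH25}, and independently Hopkins and Moran~\cite{HM25}, proved that if they may depend on the excess error, then such learners exist exactly when the Littlestone dimension $\ldim(\cH)$ is finite.

\paragraph{Lists that do not depend on the noise.}
Following Huber~\cite{Hub64}, call $\cD'$ a \emph{$\gamma$-contamination} of $\cD$ if $\cD'=(1-\gamma)\cD+\gamma\mathcal N$ for some distribution $\mathcal N$. The agnostic learner of~\cite{BGHH25} rests on the observation that $n$ examples from $\cD'$ all come from $\cD$ with probability $(1-\gamma)^n$.

This observation gives more than agnostic stability. Suppose that under $\cD$ a learner outputs, with probability $\rho$, a hypothesis $h$ of excess error $\sigma$. Then it outputs the \emph{same} $h$ with probability at least $(1-\gamma)^n\rho$ under \emph{every} $\gamma$-contamination of $\cD$, where $h$ has excess error at most $\gamma+\sigma$. Thus, for every class of finite Littlestone dimension, the stable hypothesis can be made independent of the noise at a price of at most $\gamma$.

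The conversion of a stable learner into a list-replicable one loses this property, because the noise can create frequent outputs of its own. Laboratories that study one population, each with its own source of contamination, may then have different lists. We ask how much accuracy it costs to give them a common one.

\begin{definition}[Robust List-Replicability]\label{def:robust}
Let $\gamma\in[0,1)$ and $\epsilon>0$. A class $\cH$ is \emph{$(\gamma,\epsilon)$-robustly list-replicable} if there is an integer $L$ such that, for every $\delta>0$, some learning rule $\cA$ and sample size $n$ have the following property. Every distribution $\cD$ has a list $\Lambda(\cD)$ of at most $L$ hypotheses such that, for every $\gamma$-contamination $\cD'$ of $\cD$,
\begin{equation}\label{eq:robust}
\Pr_{S\sim(\cD')^n}\bigl[\cA(S)\in\Lambda(\cD)\ \text{ and }\ \cL_{\cD'}(\cA(S))\le\cL_{\cD'}(\cH)+\epsilon\bigr]\ge1-\delta .
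\end{equation}
We write $\epsilon_\cH(\gamma)$ for the infimum of the values $\epsilon$ for which this holds.
\end{definition}

Accuracy is measured on the distribution that the learner actually samples, and both $L$ and $n$ may be arbitrarily large. For a learnable class, $\epsilon_\cH(\gamma)$ therefore measures only the cost of having a common list. Choosing the empirically better of the two constant hypotheses shows that $\epsilon_\cH(\gamma)\le1/2$. If $\ldim(\cH)=\infty$, nothing better is possible even at $\gamma=0$~\cite{HM25}. If $\ldim(\cH)<\infty$, the results of~\cite{BGHH25,HM25} say that $\epsilon_\cH(0)=0$. We determine the entire function $\epsilon_\cH$.

\paragraph{The consensus dimension.}
Consider the subsets of $\mathbb N$ of size at most $k$, and a distribution with $k$ positive points, each of mass $\gamma$. Any one of these points might be the contamination. A learner with a bounded list should therefore be unable to use any of them, and should lose $k\gamma$. In other classes, the learner can replace suspect points by a consequence of them that survives the removal of any single one. The following game measures when this is possible.

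\begin{definition}[Consensus Dimension]\label{def:cdim}
Fix $m\ge1$ and a function $g\in\{0,1\}^X$ known to $m$ players. A \emph{deal} is a pair $(x,h)\in X^m\times\cH$ with $h(x_i)\ne g(x_i)$ for all $i\in[m]$. Player $i$ sees only $x_{-i}=(x_j)_{j\ne i}$. In a \emph{$K$-strategy}, this player writes down a set $\Phi_i(x_{-i})\subseteq X$ of at most $K$ points. The players \emph{win} the deal if
\[
h(z)\ne g(z)\quad\text{for some } z\in\bigcap_{i=1}^m\Phi_i(x_{-i}).
\]
We say that $m$ players \emph{reach consensus} if there is a $K$ such that, for every $g$, some $K$-strategy wins every deal. The \emph{consensus dimension} $\cdim(\cH)$ is the least $k\ge0$ such that $k+1$ players reach consensus.
\end{definition}

In words, there are $m$ counterexamples to $g$, each player misses one, and the players must all name a common counterexample. If $m$ players reach consensus, then so do $m+1$, as the extra player can copy the first.

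For an illustration, let $\cH$ be the class of lines in the plane and let $g\equiv0$. Three players win by writing the points they see, together with a prearranged point on the line through them when they are distinct.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\ldim(\cH)<\infty$ and $\gamma\in[0,1)$. Then $\cdim(\cH)\le\ldim(\cH)$ and
\[
\epsilon_\cH(\gamma)=\min\{\cdim(\cH)\cdot\gamma,\ 1/2\}.
\]
More precisely, the following hold.
\begin{itemize}
\item[(i)] If $m$ players do not reach consensus, then $\cH$ is not $(\gamma,\epsilon)$-robustly list-replicable for any $\epsilon<\min\{m\gamma,1/2\}$. This remains true if \eqref{eq:robust} is required only when both $\cD$ and $\cD'$ are realizable.
\item[(ii)] If $k+1$ players reach consensus, or if $k=\ldim(\cH)$, then $\cH$ is $(\gamma,\epsilon)$-robustly list-replicable for every $\epsilon>k\gamma$. Moreover, the learner is deterministic, the list $\Lambda(\cD)$ depends only on $\cD_X$, and \eqref{eq:robust} holds for every $\cD'$ whose marginal is within total variation distance $\gamma$ of $\cD_X$.
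\end{itemize}
\end{theorem}

The first two assertions follow from (i) and (ii). Indeed, let $d=\ldim(\cH)$. If $d+1$ players did not reach consensus, the two parts would contradict each other at $\gamma=1/(2d+2)$. Hence $\cdim(\cH)\le d$. The formula follows by taking $m=k=\cdim(\cH)$, the lower bound being trivial when this number is zero.

In particular, the slope of $\epsilon_\cH$ is always an integer, and when it is positive, robust lists stop beating the trivial error exactly at $\gamma=1/(2\cdim(\cH))$. Whenever $\cdim(\cH)\ge2$ and $0<\gamma<1/2$, a noise-independent list costs strictly more than a noise-independent stable hypothesis. Already at $\gamma=0$, part (ii) strengthens the positive result of~\cite{BGHH25,HM25}: one list serves all labellings of a given marginal.

\paragraph{Relation to the VC dimension.}
The example of sets of size $k$ suggests that the slope might be governed by the VC dimension, as the error under targeted data poisoning is~\cite{HKMMM22}. Our second theorem shows that this fails from VC dimension two onwards.

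\begin{theorem}\label{thm:values}
Among classes of finite Littlestone dimension, the following hold.
\begin{itemize}
\item[(i)] $\cdim(\cH)=0$ if and only if $\cH$ is finite.
\item[(ii)] If $\VCdim(\cH)\le1$, then $\cdim(\cH)\le1$.
\item[(iii)] For $d\ge1$, the subsets of $\mathbb N$ of size at most $d$ have consensus dimension $d$. So do the hyperplanes through the origin, on the domain $\mathbb R^{d+1}\setminus\{0\}$.
\item[(iv)] For every $d\ge2$, there is a class on a countable domain with
\[
\VCdim(\cH)=2\qquad\text{and}\qquad\cdim(\cH)=\ldim(\cH)=d .
\]
\end{itemize}
\end{theorem}

\paragraph{Relation to earlier work.}
Recent quantitative work on list-replicability, such as~\cite{BHHLT26,Zha26}, bounds the list size when the list may depend on the sampled distribution. We are not aware of earlier work on Definition~\ref{def:robust} or on the consensus dimension.

Several of our tools are known. The ranks in Section~\ref{sec:prelim} are a variant of those used for private learning by Moran and Yan~\cite{MY26}, and are related to the irreducibility of Ghazi, Golowich, Kumar, and Manurangsi~\cite{GGKM21}. As in~\cite{MY26}, we combine them with the majority argument of Malliaris and Shelah~\cite{MS14}. Ramsey arguments against private and stable learning of thresholds appear in~\cite{ALMM19,BGHH25}, and we borrow from~\cite{BGHH25} the device of placing the unused probability mass on one fixed example. Pseudo-cubes come from multiclass and list learning~\cite{DS14,BCDMY22,CP23}, and the class in Theorem~\ref{thm:values}~(iv) is obtained by iterating Danzer's power construction~\cite{Dan84}. The main new steps are the two reductions between learning and the consensus game, in Section~\ref{sec:lower} and Lemma~\ref{lem:round}.

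\subsection{Preliminaries: Littlestone Dimension, Ranks, and Majority Votes}\label{sec:prelim}

We identify subsets of $X$ with their indicator functions. A \emph{mistake tree} is a complete binary tree with points of $X$ at its internal nodes and the labels $0$ and $1$ on the two edges below each such node. A class \emph{shatters} the tree if each root-to-leaf path is consistent with one of its members. The Littlestone dimension is the largest depth of a shattered tree. It is at least the VC dimension, and it equals the optimal mistake bound of a deterministic online learner~\cite{Lit88}. If a point splits a class of finite Littlestone dimension into two nonempty parts, one of the parts has smaller dimension.

We use three further standard facts.
\begin{itemize}
\item \emph{Uniform convergence}~\cite{SSBD14}. For a family of events of finite VC dimension and $\alpha,\delta>0$, every sufficiently large sample estimates all their probabilities within $\alpha$, with probability at least $1-\delta$. The sample size does not depend on the distribution.
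\item \emph{Covering}~\cite{Hau95}. For all $v$ and $\alpha>0$ there is a $p$ with the following property. For every distribution $\mu$, every nonempty family of sets of VC dimension at most $v$ has members $B_1,\dots,B_p$ such that each member $B$ satisfies $\mu(B\triangle B_i)\le\alpha$ for some $i$.
\item \emph{Closure}~\cite{ABMS20}. If $\cG$ has finite Littlestone dimension, then so does $\{f\oplus f':f,f'\in\cG\}$.
\end{itemize}

\begin{definition}[Rank]\label{def:rank}
Let $\ldim(\cG)=d<\infty$. Put $\cG_0\coloneqq\cG$. Let $\cG_{r+1}$ consist of all $f\in\{0,1\}^X$ such that, for every $T\subseteq X$ with $|T|\le d+1$, at least two members of $\cG_r$ agree with $f$ on $T$. Put $\cG^*\coloneqq\bigcup_r\cG_r$. The \emph{rank} of $f\in\cG^*$ is the largest $r$ with $f\in\cG_r$.
\end{definition}

\begin{lemma}\label{lem:rank}
We have $\ldim(\cG^*)\le d$ and $\cG_{d+1}=\emptyset$. In particular, all ranks lie in $\{0,\dots,d\}$.
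\end{lemma}
\begin{proof}
By induction on $r$, each member of $\cG_r$ agrees on any $d+1$ points with a member of $\cG$. A tree of depth $d+1$ shattered by $\cG^*$ would therefore be shattered by $\cG$.

Suppose that $\cG_{r+1}$ shatters a tree of depth $j$, so that $j\le d$. Each path is consistent with two members of $\cG_r$. Placing at its leaf a point where they differ gives a tree of depth $j+1$ shattered by $\cG_r$. A nonempty class shatters the tree of depth zero, so $\cG_{d+1}\ne\emptyset$ would imply $\ldim(\cG)\ge d+1$.
\end{proof}

\begin{lemma}[Majority votes]\label{lem:majority}
Let $q\ge d+2$ be an integer, and let $\cE\subseteq\cG_r$ have more than $q^d$ members. There are $f\in\cG_{r+1}$ and a finite $\cE'\subseteq\cE$ with $|\cE'|>q$ such that, at every point, fewer than $|\cE'|/q$ members of $\cE'$ disagree with $f$.
\end{lemma}
\begin{proof}
Start with a finite subfamily of size greater than $q^d$. As long as some point splits the current family into two parts of relative size at least $1/q$ each, pass to a part of smaller Littlestone dimension. This stops after at most $d$ steps, at a family $\cE'$ with $|\cE'|>1$. Let $f$ be its pointwise majority. At every point, fewer than $|\cE'|/q$ members disagree with $f$.

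Some member disagrees with $f$ somewhere, so $|\cE'|>q$. On any set of at most $d+1$ points, at least $|\cE'|(1-(d+1)/q)>q-d-1\ge1$ members agree with $f$. Hence $f\in\cG_{r+1}$.
\end{proof}

Note that $f$ agrees with the members of $\cE$ wherever they all agree with one another.

Finally, a \emph{line} in a product $Y^m$ is a set obtained by fixing all coordinates but one. A map on $Y^m$ is \emph{$L$-local} if it takes at most $L$ values on each line.

\section{Theorem~\ref{thm:values}: Consensus dimension versus VC dimension}

A nonempty finite set $V\subseteq X^m$ is a \emph{$\Delta$-thick pseudo-cube} if every line that meets $V$ contains at least $\Delta$ of its elements. We first show that thick pseudo-cubes obstruct consensus, provided that no single point is a counterexample on a thick part of them.

\begin{lemma}\label{lem:cube}
Suppose that for every $\Delta\ge2$ there are a $\Delta$-thick pseudo-cube $V\subseteq X^m$ and hypotheses $(h_v)_{v\in V}$ in $\cH$ such that
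\begin{itemize}
\item[(a)] $h_v(v_i)=1$ for all $v\in V$ and $i\in[m]$;
\item[(b)] for every $z\in X$, the set $\{v\in V:h_v(z)=1\}$ contains no $2$-thick pseudo-cube.
\end{itemize}
Then $\cdim(\cH)\ge m$.
\end{lemma}
\begin{proof}
Take $g\equiv0$, and suppose that a $K$-strategy wins all the deals $(v,h_v)$. Colour each $v$ by a winning point $z$. At most $K$ colours occur on a line in direction $i$, because they all belong to the set written by player $i$.

By (b), every nonempty subset of a colour class has an element that is the only member of the subset on some line. Empty each colour class by removing such elements one at a time, and charge each element to the pair formed by its colour and that line. No pair is charged twice. At most $m|V|/\Delta$ lines meet $V$, so $|V|\le Km|V|/\Delta$. Thus $K\ge\Delta/m$ for every $\Delta$, and $m$ players do not reach consensus.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:values}~(i)--(iii)]
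For (i), if $\cH$ is finite, a single player writes one point of disagreement with $g$ for each $h\in\cH\setminus\{g\}$. If $\cH$ is infinite and $K$ is given, apply Lemma~\ref{lem:majority} to $\cE=\cH$ with $q>K$, and let $g$ be the resulting function. On any set of at most $K$ points, at least $|\cE'|(1-K/q)>1$ members of $\cH$ agree with $g$. One of them differs from $g$, and gives a deal that this set does not win.

For (ii), fix $g$ and put $H_y\coloneqq\{h\in\cH:h(y)\ne g(y)\}$. If $H_y\cup H_{y'}=\cH$ for some $y,y'$, both players write $\{y,y'\}$. Otherwise, any two sets $H_y,H_{y'}$ are nested or disjoint, since $\{y,y'\}$ would be shattered if they were not. Strict chains of these sets have bounded length: a long chain gives many thresholds in $\{h\oplus g:h\in\cH\}$, and binary search then gives a deep shattered tree.

Hence every nonempty $H_y$ lies in a unique maximal set of the form $H_z$. Fix one representative $z$ for each maximal set. A player who sees $y$ writes the representative of the maximal set containing $H_y$. In a deal $(x,h)$, both $H_{x_1}$ and $H_{x_2}$ contain $h$. The two players therefore write the same $z$, and $h\in H_z$.

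For (iii), predicting with the set of positive examples seen so far, or with their span, makes at most $d$ mistakes. Thus $\cdim(\cH)\le\ldim(\cH)\le d$ by Theorem~\ref{thm:main}. For the lower bound, let $V=Y_1\times\dots\times Y_d$ with disjoint sets $Y_i$ of size $\Delta$. For hyperplanes, choose them on the curve $(1,t,\dots,t^d)$, where any $d+1$ points are linearly independent. Let $h_v$ be the set of coordinates of $v$, or their span.

If $v,v'\in V$ differ exactly in coordinate $i$, then $h_v\cap h_{v'}$ is the set of the other coordinates, or their span. No $z\in X$ belongs to this set for every $i$. This verifies (b) in Lemma~\ref{lem:cube}.
\end{proof}

For (iv), we need thick pseudo-cubes whose tuples are far from being shattered. The tuples will be chains in a lattice of sets.

\begin{proof}[Proof of Theorem~\ref{thm:values}~(iv)]
Fix $\Delta\ge2$. We define finite sets $Z_j$ and families $\cC_j$ of subsets of $Z_j$. Let $Z_0$ be a single point and $\cC_0\coloneqq\{\emptyset,Z_0\}$. Let $Z_{j+1}\coloneqq[\Delta]^{Z_j}$. For $w\in Z_{j+1}$ and $A\subseteq Z_j$, let $[w,A]$ be the subcube of all $w'\in Z_{j+1}$ that agree with $w$ outside $A$. Put
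\[
\cC_{j+1}\coloneqq\{\emptyset\}\cup\{[w,A]:w\in Z_{j+1},\ A\in\cC_j\}.
\]
Give $\emptyset$ height $0$, give $Z_0$ height $1$, and give $[w,A]$ the height of $A$ plus one. A nonempty intersection of $[w,A]$ and $[w',A']$ has the form $[w'',A\cap A']$, and $[w,A]\subsetneq[w',A']$ implies $A\subsetneq A'$. By induction, $\cC_j$ is closed under intersection, and height increases along strict inclusions.

A \emph{flag} of $\cC_j$ is a chain $A_1\subset\dots\subset A_j$ in $\cC_j$ in which $A_i$ has height $i$.

\begin{claim}\label{cl:thick}
For $j\ge1$, the flags of $\cC_j$ form a $\Delta$-thick pseudo-cube.
\end{claim}
\begin{proof}
The flags of $\cC_1$ are its $\Delta$ singletons. The flags of $\cC_{j+1}$ are the tuples
\[
([w,\emptyset],[w,A_1],\dots,[w,A_j]),
\]
where $(A_1,\dots,A_j)$ is a flag of $\cC_j$. Varying $A_i$ gives at least $\Delta$ choices for entry $i+1$, with the other entries fixed. Varying $w$ at a coordinate in $A_1$ does the same for the first entry.
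\end{proof}

A \emph{triangle} in $\cC_j$ consists of $w_1,w_2,w_3\in Z_j$ and $A_1,A_2,A_3\in\cC_j$ such that $w_i\in A_l$ if and only if $i\ne l$.

\begin{claim}\label{cl:triangle}
No $\cC_j$ contains a triangle.
\end{claim}
\begin{proof}
This is clear for $j=0$. Consider a triangle in $\cC_{j+1}$, and let $E_i\in\cC_j$ be the set of free coordinates of the subcube $A_i$. This subcube misses $w_i$ and contains the other two points. Hence there is a coordinate $y_i\notin E_i$ at which $w_i$ differs from both of them. For $l\ne i$, the subcube $A_l$ contains $w_i$ and one of those two points, so $y_i\in E_l$. The points $y_i$ and the sets $E_i$ thus form a triangle in $\cC_j$.
\end{proof}

Let $X_\Delta$ be the set of members of $\cC_d$ of heights $1,\dots,d$. For $A\in\cC_d$ of height at most $d$, define $h_A$ on $X_\Delta$ by
\[
h_A(B)=1\iff B\subseteq A .
\]
Let $X$ be the disjoint union of the sets $X_\Delta$ over $\Delta\ge2$. Let $\cH$ consist of all the functions $h_A$, extended by zero.

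We first bound the VC dimension. A shattered triple $B_1,B_2,B_3$ would lie in a single $X_\Delta$, and there would be sets $A_l$ with $B_i\subseteq A_l$ if and only if $i\ne l$. Choosing $w_i\in B_i\setminus A_i$ contradicts Claim~\ref{cl:triangle}. So $\VCdim(\cH)\le2$.

Next, consider the online learner that predicts $0$ until the first positive example reveals $\Delta$. From then on it predicts with $h_A$, where $A$ is the smallest member of $\cC_d$ containing all positive instances seen. It errs only on positive examples, and each mistake raises the height of $A$. So $\ldim(\cH)\le d$.

Finally, we apply Lemma~\ref{lem:cube} to the flags $v=(A_1,\dots,A_d)$, with $h_v\coloneqq h_{A_d}$. By Claim~\ref{cl:thick}, only (b) needs checking. Suppose that $B\in X_\Delta$ satisfies $B\subseteq A_d$ for all flags in a $2$-thick pseudo-cube $U$. Put $A_0\coloneqq\emptyset$. If two flags differ only in their $i$th entries $A_i$ and $A_i'$, then $A_i\cap A_i'$ contains $A_{i-1}$ and has height less than $i$, so it equals $A_{i-1}$. Therefore, if $B\subseteq A_i$ throughout $U$, then $B\subseteq A_{i-1}$ throughout $U$. Descending to $A_0$ gives $B=\emptyset$, a contradiction.

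We conclude that $d\le\cdim(\cH)\le\ldim(\cH)\le d$. By part (ii), the VC dimension is exactly two.
\end{proof}

\section{Theorem~\ref{thm:main}~(i): Robust lists imply consensus}\label{sec:lower}

We test the learner on distributions that put equal mass on $m$ counterexamples $x_1,\dots,x_m$ to $g$ and on $m$ points $u_1,\dots,u_m$ where $g$ is correct. Any one of these $2m$ points could be the contamination. This lets us choose a typical output that is a local function of $(x,u)$.

We then show that a set of deals which is hard for the players stays hard after a local function is made constant on it. Repeating this step, in the manner of the Erd\H{o}s--Rado proof of Ramsey's theorem~\cite{ER52}, produces an output that gives $x_i$ and $u_i$ the same label, although their true labels differ.

For fixed $g$ and a set $W$ of deals, let $\cost(W)\in\{0,1,\dots,\infty\}$ be the least $K$ such that some $K$-strategy wins every deal in $W$. A set of positive cost is nonempty.

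\begin{lemma}[Refining a set of deals]\label{lem:refine}
Let $M\ge2$ and $K\ge1$ be integers, and suppose that $\cost(W)>MK$.
\begin{itemize}
\item[(a)] For every $z\in X$, the set $\{(x,h)\in W:h(z)=g(z)\}$ has cost greater than $K$.
\item[(b)] For every $M$-local map $\chi$ on $X^m$, some set $\{(x,h)\in W:\chi(x)=c\}$ has cost greater than $K$.
\end{itemize}
\end{lemma}
\begin{proof}
If (a) failed, adding $z$ to every player's set would show that $\cost(W)\le K+1\le MK$.

If (b) failed, there would be a winning $K$-strategy for each value $c$. Having seen $x_{-i}$, player $i$ knows that $\chi(x)$ is one of at most $M$ values, and writes the union of the sets prescribed by their strategies. Every player includes the set for the true value, so $\cost(W)\le MK$.
\end{proof}

\begin{lemma}\label{lem:ramsey}
For all $m$ and $L$ there is an $N$ such that every $L$-local map $\chi$ on $[N]^m$ satisfies $\chi(a)=\chi(b)$ for some tuples $a,b$ with $\max_i a_i<\min_i b_i$.
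\end{lemma}
\begin{proof}
Colour a set $\{c_1<\dots<c_{m+1}\}\subseteq[N]$ by the set of $i\in[m]$ for which deleting $c_i$ and deleting $c_{i+1}$ give increasing tuples with the same value of $\chi$. These two tuples differ exactly in coordinate $i$. For large $N$, Ramsey's theorem~\cite{Ram30} gives a set $Y$ of size $2m+L$ whose $(m+1)$-subsets all have one colour.

For each $i$, there are $L+1$ increasing tuples from $Y$ on a line in direction $i$, and two of them have the same value. The common colour is therefore $[m]$. It follows that increasing tuples from $Y$ that differ in one coordinate have the same value.

Let $a$ list the first $m$ elements of $Y$, and let $b$ list the next $m$. Changing the coordinates from last to first transforms $a$ into $b$ through increasing tuples.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}~(i)]
Assume that $\gamma>0$, and put $\beta\coloneqq\min\{\gamma,1/(2m)\}$. Suppose that a learner satisfies \eqref{eq:robust} for realizable $\cD$ and $\cD'$, with list size $L$ and $\delta=1/(4m)$. We show that $\epsilon\ge m\beta$.

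Take $N$ from Lemma~\ref{lem:ramsey}, and put
\[
M\coloneqq\max\{L+1,2^m\},\qquad Q\coloneqq2+N(m+2N^m).
\]
Since $m$ players do not reach consensus, there is a $g$ for which the set of all deals has cost greater than $M^Q$. We can therefore apply Lemma~\ref{lem:refine} up to $Q$ times in succession and still have a nonempty set of deals.

Fix $z_0\in X$, and write $\one_{(x,y)}$ for a point mass. For $x,u\in X^m$, define
\[
\cD_{x,u}\coloneqq\beta\sum_{i=1}^m\one_{(x_i,\,1-g(x_i))}
+\beta\sum_{i=1}^m\one_{(u_i,\,g(u_i))}
+(1-2m\beta)\,\one_{(z_0,\,g(z_0))}.
\]

\begin{claim}
There is a map $F:X^m\times X^m\to\{0,1\}^X\cup\{\bot\}$ that takes at most $L$ values other than $\bot$ on each line of $X^{2m}$, with the following property. Whenever $\cD_{x,u}$ is realizable, $F(x,u)$ is a hypothesis of loss at most $\epsilon$ on $\cD_{x,u}$.
\end{claim}
\begin{proof}
Set $F(x,u)=\bot$ if $\cD_{x,u}$ is not realizable. Otherwise, delete one of the $2m$ terms in the two sums and renormalize. The result is a realizable distribution that does not depend on the deleted coordinate. As $\beta\le\gamma$, the distribution $\cD_{x,u}$ is a $\gamma$-contamination of it.

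By a union bound, with probability at least $1/2$ the learner's output on $\cD_{x,u}$ has loss at most $\epsilon$ and belongs to the lists of all $2m$ such distributions. Let $F(x,u)$ be one such output. The hypotheses chosen along a line then belong to a single list.
\end{proof}

We construct nonempty sets of deals $W_1\supseteq\dots\supseteq W_{N+1}$ and tuples $u^1,\dots,u^N\in X^m$. Two applications of Lemma~\ref{lem:refine} give a set $W_1$ on which $h(z_0)=g(z_0)$ and the vector $(g(x_i))_{i\in[m]}$ is constant.

Given $W_t$, let $u^t$ be the tuple of any deal in $W_t$. For $a\in[t]^m$, write
\[
u[a]\coloneqq(u^{a_1}_1,\dots,u^{a_m}_m).
\]
Obtain $W_{t+1}$ from $W_t$ by imposing the following conditions on its deals $(x,h)$, in order.
\begin{enumerate}
\item For each $i\in[m]$, we have $h(u^t_i)=g(u^t_i)$.
\item For each $a\in[t]^m$, the value $F(x,u[a])$ is the same for all deals. Call it $f_a$.
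\item For each $a\in[t]^m$, the vector $(f_a(x_i))_{i\in[m]}$ is the same for all deals.
\end{enumerate}
Condition 1 takes $m$ applications of Lemma~\ref{lem:refine}~(a). After it is imposed, $h$ has zero loss on $\cD_{x,u[a]}$ for every remaining deal and every $a\in[t]^m$. Hence $f_a\ne\bot$, and Condition 3 makes sense. Conditions 2 and 3 concern $M$-local maps of $x$, and take at most $2N^m$ applications of Lemma~\ref{lem:refine}~(b). The whole construction thus uses at most $Q$ applications. Since the sets are nested, $f_a$ does not depend on the stage at which it is defined.

Fix a deal $(x,h)\in W_{N+1}$. The map $a\mapsto f_a=F(x,u[a])$ is $L$-local on $[N]^m$. Lemma~\ref{lem:ramsey} gives tuples $a,b$ with
\[
f\coloneqq f_a=f_b\qquad\text{and}\qquad t\coloneqq\max_i a_i<\min_i b_i .
\]
For each $i$, both $x$ and $u^{b_i}$ are tuples of deals in $W_{t+1}$. Condition 3 for $f_a$ and the choice of $W_1$ give
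\[
f(x_i)=f(u^{b_i}_i)\qquad\text{and}\qquad g(x_i)=g(u^{b_i}_i).
\]
By the second equality, the examples at $x_i$ and $u^{b_i}_i$ in $\cD_{x,u[b]}$ have opposite labels. By the first, $f$ misclassifies one of them. Its loss on $\cD_{x,u[b]}$ is therefore at least $m\beta$. Since $f=F(x,u[b])$, we obtain $\epsilon\ge m\beta=\min\{m\gamma,1/2\}$.
\end{proof}

\section{Theorem~\ref{thm:main}~(ii): Robust lists from consensus}

Throughout this section, $d=\ldim(\cH)$ and $k$ is as in Theorem~\ref{thm:main}~(ii).

The learner does not know which examples are clean, so it considers every subsample that omits about a $\gamma$ fraction of them. To each subsample it assigns a small net, and to each net a bounded list of hypotheses. The net of the clean subsample has only boundedly many likely values. It therefore suffices to output a hypothesis that belongs to \emph{all} of these lists.

The main step is a Helly-type statement. However many nets there are, any hypothesis in $\cH$ can be moved into all their lists by at most $d$ changes, each of which preserves the values on one of just $k$ nets. Such changes hardly affect the examples common to the $k$ corresponding subsamples. The remaining examples make up about a $k\gamma$ fraction of the sample at most.

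\begin{lemma}[Simultaneous rounding]\label{lem:round}
One can assign to each finite $T\subseteq X$ a set $\Gamma(T)\subseteq\cH^*$, of size bounded in terms of $\cH$, $k$, and $|T|$, with the following property. For every $h\in\cH$ and every family $(T_j)_{j\in J}$ of finite subsets of $X$, there are a set $I\subseteq J$ with $|I|\le k$ and a sequence $h=f_0,f_1,\dots,f_t$ in $\cH^*$ with $t\le d$ such that
\begin{itemize}
\item[(a)] any two consecutive terms agree on $T_i$ for some $i\in I$;
\item[(b)] $f_t\in\Gamma(T_j)$ for every $j\in J$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Psi(T)$ be the set of $f\in\cH^*$ such that no member of $\cH^*$ of larger rank agrees with $f$ on $T$. This set grows with $T$. Its members with a given restriction to $T$ all have the same rank. There are at most $(d+2)^d$ of them, since otherwise Lemma~\ref{lem:majority} would give a function of larger rank with that restriction. Hence
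\begin{equation}\label{eq:psi}
|\Psi(T)|\le2^{|T|}(d+2)^d .
\end{equation}

If $k=d$, take $\Gamma=\Psi$. Start at $h$. Whenever the current function lies outside some $\Psi(T_j)$, move to a function of larger rank that agrees with it on $T_j$. This stops after at most $d$ steps, which use at most $d$ indices.

Now suppose that $k+1$ players reach consensus. For every $g$, fix a winning $K$-strategy $(\Phi^g_i)_{i\in[k+1]}$, with $K$ independent of $g$. For distinct $f,f'\in\cH^*$, fix a point $\xi(f,f')$ at which they differ. Let $T^+$ be the union of $T$ with
\begin{itemize}
\item the points $\xi(f,f')$ for all distinct $f,f'\in\Psi(T)$;
\item the sets $\Phi^g_i(y)$ for all $g\in\Psi(T)$, $i\in[k+1]$, and $k$-tuples $y$ of points of $T$.
\end{itemize}
Put $T^{(0)}\coloneqq T$ and $T^{(\ell+1)}\coloneqq(T^{(\ell)})^+$, and define
\[
\Gamma(T)\coloneqq\Psi\bigl(T^{(d(d+2))}\bigr).
\]
By \eqref{eq:psi}, its size is bounded in terms of $d$, $k$, $K$, and $|T|$.

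Fix $h$ and $(T_j)_{j\in J}$. For $I\subseteq J$, an \emph{$(I,\ell)$-chain} is a sequence in $\cH^*$ that starts at $h$, has strictly increasing ranks, and in which any two consecutive terms agree on $T_i^{(\ell)}$ for some $i\in I$. The one-term sequence is allowed. Let $R(I,\ell)\in\{0,\dots,d\}$ be the largest rank at the end of such a chain. For $\ell'\ge\ell$, every $(I,\ell')$-chain is an $(I,\ell)$-chain, so $R(I,\ell)$ is non-increasing in $\ell$.

The end $f$ of an $(I,\ell)$-chain has two properties.
\begin{itemize}
\item[(P1)] It agrees with $h$ at every point that lies in $T_i^{(\ell)}$ for all $i\in I$.
\item[(P2)] If $\rk(f)=R(I,\ell)$, then $f\in\Psi(T_i^{(\ell)})$ for all $i\in I$, as otherwise the chain could be extended.
\end{itemize}

The quantity $\max_{|I|\le k+1}R(I,\ell)$ is non-increasing in $\ell$ and takes at most $d+1$ values. Comparing its values at $0,d+2,\dots,(d+1)(d+2)$, we find $\ell\le d(d+2)$ such that it takes the same value $r$ at $\ell$ and at $\ell+d+2$.

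\begin{claim}\label{cl:helly}
There is a set $I\subseteq J$ with $|I|\le k$ and $R(I,\ell)=r$.
\end{claim}
\begin{proof}
Suppose that $R(I',\ell)<r$ whenever $|I'|\le k$. Choose $I$ with $|I|\le k+1$ and an $(I,\ell+d+2)$-chain that ends at a function $g$ of rank $r$. Then $R(I,\ell)=r$, so $|I|=k+1$, and we identify $I$ with $[k+1]$. By (P2),
\begin{equation}\label{eq:pinned}
g\in\Psi(T_i^{(\ell)})\quad\text{for all }i\in I .
\end{equation}
We construct a deal for $g$ that the players lose.

Fix $j\in I$. By monotonicity, there is an $\ell_j\in\{\ell,\dots,\ell+d\}$ with
\[
R(I\setminus\{j\},\ell_j)=R(I\setminus\{j\},\ell_j+1).
\]
Let $g_j$ be the end of an $(I\setminus\{j\},\ell_j+1)$-chain that attains this rank. The rank is less than $r$, so $g_j\ne g$. Put $x_j\coloneqq\xi(g,g_j)$.

For each $i\in I\setminus\{j\}$, both $g$ and $g_j$ belong to $\Psi(T_i^{(\ell_j)})$, by \eqref{eq:pinned} and (P2). Consequently,
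\begin{equation}\label{eq:visible}
x_j\in T_i^{(\ell_j+1)}\subseteq T_i^{(\ell+d+1)}\quad\text{for all }i\in I\setminus\{j\}.
\end{equation}
Property (P1), applied to $g_j$, now gives $h(x_j)=g_j(x_j)\ne g(x_j)$. Thus $x=(x_j)_{j\in I}$ and $h$ form a deal for $g$.

By \eqref{eq:visible}, all the points seen by player $i$ lie in $T_i^{(\ell+d+1)}$. Together with \eqref{eq:pinned}, this gives $\Phi_i^g(x_{-i})\subseteq T_i^{(\ell+d+2)}$. A point $z$ written by every player therefore lies in $T_i^{(\ell+d+2)}$ for all $i\in I$. Property (P1), applied to $g$, gives $h(z)=g(z)$. The players lose the deal, a contradiction.
\end{proof}

Take $I$ from Claim~\ref{cl:helly} and an $(I,\ell)$-chain whose end $f_t$ has rank $r$. This chain has at most $d$ steps and satisfies (a). For any $j\in J$, it is also an $(I\cup\{j\},\ell)$-chain, and $R(I\cup\{j\},\ell)=r$ by the definition of $r$. By (P2), we have $f_t\in\Psi(T_j^{(\ell)})\subseteq\Gamma(T_j)$, which proves (b).
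\end{proof}

Next we construct the nets. Let $\cB$ be the family of disagreement sets $\{x:f(x)\ne f'(x)\}$ with $f,f'\in\cH^*$. By Lemma~\ref{lem:rank} and the closure property, $e\coloneqq\ldim(\cB)$ is finite. Form $\cB_r$ and $\cB^*$ as in Definition~\ref{def:rank}. We measure the distance between distributions on $X$ by
\[
\|\nu-\nu'\|\coloneqq\sup_{B\in\cB^*}|\nu(B)-\nu'(B)| .
\]

\begin{lemma}[Replicable nets]\label{lem:net}
For every $\tau>0$, there are $\theta>0$, an integer $s$, and a map $\nu\mapsto N(\nu)$ from distributions on $X$ to subsets of $X$ of size at most $s$ such that
\begin{itemize}
\item[(a)] $N(\nu)$ meets every $B\in\cB$ with $\nu(B)>\tau$;
\item[(b)] $N$ takes at most $2^s$ values on any set of distributions of diameter at most $\theta$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose an integer $q\ge e+2$ with $2(e+1)/q\le\tau$. Put
\[
\theta\coloneqq1/q,\qquad s\coloneqq(e+1)q^e,\qquad\tau_r\coloneqq2(e+1-r)\theta .
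\]
Fix a point $z_B$ in each nonempty $B\in\cB^*$. Set $N_{e+1}(\nu)\coloneqq\emptyset$, and for $r=e,\dots,0$ define
\[
N_r(\nu)\coloneqq N_{r+1}(\nu)\cup\{z_B:B\in\cB_r,\ B\cap N_{r+1}(\nu)=\emptyset,\ \nu(B)>\tau_r\}.
\]
Then $N_r(\nu)$ meets every $B\in\cB_r$ with $\nu(B)>\tau_r$. This also holds for $r=e+1$, as $\cB_{e+1}$ is empty. In particular, $N\coloneqq N_0$ satisfies (a).

Consider the slightly larger family
\[
\cE_r(\nu)\coloneqq\{B\in\cB_r:B\cap N_{r+1}(\nu)=\emptyset,\ \nu(B)>\tau_r-\theta\}.
\]
Suppose that it has more than $q^e$ members. Lemma~\ref{lem:majority} gives a set $B'\in\cB_{r+1}$ that misses $N_{r+1}(\nu)$, and whose indicator is pointwise within $\theta$ of an average of members of $\cE_r(\nu)$. Then $\nu(B')>\tau_r-2\theta=\tau_{r+1}$, a contradiction. Hence $|\cE_r(\nu)|\le q^e$, and $|N(\nu)|\le s$.

If $\|\nu-\nu'\|\le\theta$ and $N_{r+1}(\nu')=N_{r+1}(\nu)$, every set used to extend $N_{r+1}(\nu')$ to $N_r(\nu')$ belongs to $\cE_r(\nu)$. On a set of diameter at most $\theta$, each value of $N_{r+1}$ therefore gives rise to at most $2^{q^e}$ values of $N_r$. Multiplying over $r$ proves (b).
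\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}~(ii)]
Choose $\tau>0$ with $\gamma+\tau<1$ and $k\gamma+(k+d+2)\tau\le\epsilon$. Take $\theta$, $s$, and $N$ from Lemma~\ref{lem:net}. On a sample $S$ of size $n$, the learner proceeds as follows, with all choices fixed in advance for each sample.
\begin{enumerate}
\item Find $h\in\cH$ of minimum empirical loss.
\item Let $J$ be the family of sets $A\subseteq[n]$ with $|A|\ge(1-\gamma-\tau)n$. For $A\in J$, let $\nu_A$ be the empirical distribution of the points in positions $A$, and put $T_A\coloneqq N(\nu_A)$.
\item Apply Lemma~\ref{lem:round} to $h$ and $(T_A)_{A\in J}$, obtaining $I$ and $f_0,\dots,f_t$. Output $f_t$.
\end{enumerate}

\paragraph{Accuracy.}
At most $k(\gamma+\tau)n$ positions lie outside some member of $I$. Two consecutive terms of the sequence agree on $T_A$ for some $A\in I$. By Lemma~\ref{lem:net}~(a), they disagree on at most $\tau n$ positions in $A$, and hence on at most $\tau n$ positions common to all members of $I$. As $t\le d$,
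\[
\cL_S(f_t)\le\cL_S(h)+k(\gamma+\tau)+d\tau .
\]
The class $\cH^*$ has finite VC dimension. For large $n$, with probability at least $1-\delta/2$, all its empirical losses are within $\tau$ of the losses under $\cD'$. In that event,
\[
\cL_{\cD'}(f_t)\le\cL_{\cD'}(\cH)+k\gamma+(k+d+2)\tau\le\cL_{\cD'}(\cH)+\epsilon .
\]

\paragraph{The list.}
Let $\mu=\cD_X$, and let $\cU$ be the set of distributions $\nu$ on $X$ with $(1-\gamma)\nu\le\mu$ pointwise. Define
\[
\Lambda(\cD)\coloneqq\bigcup\bigl\{\Gamma(N(\nu')):\|\nu'-\nu\|\le\theta/4\text{ for some }\nu\in\cU\bigr\}.
\]
This list depends only on $\mu$. We bound its size independently of $\mu$.

By the covering property, there are $B_1,\dots,B_p\in\cB^*$ such that every $B\in\cB^*$ satisfies $\mu(B\triangle B_i)\le(1-\gamma)\theta/8$ for some $i$. Here $p$ depends only on $e$, $\theta$, and $\gamma$. For this $i$, we have $\nu(B\triangle B_i)\le\theta/8$ for all $\nu\in\cU$.

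Partition $\cU$ according to the vector $(\lfloor4\nu(B_i)/\theta\rfloor)_{i\in[p]}$. There are at most $(4/\theta+1)^p$ parts, each of diameter at most $\theta/2$. The $\theta/4$-neighbourhood of a part has diameter at most $\theta$. Lemma~\ref{lem:net}~(b) therefore gives
\[
|\Lambda(\cD)|\le L\coloneqq(4/\theta+1)^p\cdot2^s\cdot\max_{|T|\le s}|\Gamma(T)| .
\]
This bound is finite and does not depend on $\cD$, $\delta$, or $n$.

\paragraph{Membership in the list.}
Suppose that $\mu'=\cD'_X$ is within total variation distance $\gamma$ of $\mu$, as it is for every $\gamma$-contamination. The pointwise minimum of $\mu$ and $\mu'$ has mass at least $1-\gamma$. Let $\nu$ be its normalization. Then $\nu\in\cU$, and $\mu'=(1-\gamma)\nu+\gamma\lambda$ for some distribution $\lambda$.

We may thus generate each sample point independently from $\nu$ with probability $1-\gamma$, and from $\lambda$ otherwise. Let $C$ be the set of positions generated from $\nu$. Given $C$, the points in these positions are independent with distribution $\nu$. By the law of large numbers and uniform convergence for $\cB^*$, with probability at least $1-\delta/2$ we have
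\[
C\in J\qquad\text{and}\qquad\|\nu_C-\nu\|\le\theta/4 ,
\]
provided that $n$ exceeds a bound independent of $\cD$ and $\cD'$. In this event, Lemma~\ref{lem:round}~(b) gives $f_t\in\Gamma(N(\nu_C))\subseteq\Lambda(\cD)$. A union bound with the accuracy event proves \eqref{eq:robust}.
\end{proof}

\end{document}
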